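# On the Selection Error of Adaptive LASSO in Gaussian Predictive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive LASSO and its twin version are known to select the right persistent predictors with probability approaching one. We determine how fast this happens when the dimension is fixed, the innovations are Gaussian, the errors are independent of the regressors, and the weights are $|\hat\beta^{ols}_j|^{-\gamma}$.

For unit root regressors, at least one relevant and at least two irrelevant, we find the exact error exponent throughout the tuning range of the oracle theorem. With independent standard random walks, unit error variance and $\gamma=1$, the error probability is $\exp\{-(1+o(1))\sqrt{\pi\lambda_n}\}$, and the threshold for almost sure consistency is $\lambda_n=(\log\log n)^2/\pi$. For $\gamma=1$ and coefficients of order $n^{-1/2}$, no tuning rule recovers the signed support with error probability below $\exp(-Cn^{1/4})$, although thresholded OLS attains $\exp(-c\sqrt n)$.

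We then construct a model with an irrelevant cointegrated pair in which the twin adaptive LASSO with $\gamma=1$ errs with probability at least $(C_*+o(1))/\sqrt n$ throughout its oracle range. The constant is explicit and free of $\lambda_n$, and it is exact when $\lambda_n/(\log n)^2\to\infty$. Best subset selection attains $\exp(-c\sqrt n)$ in the same model.

Key words: adaptive LASSO, cointegration, large deviations, unit root, variable selection

JEL code: C22, C52, C53

## 1 Introduction

Predictors of returns and of macroeconomic aggregates are often highly persistent, and many of the candidates turn out to be useless. Lee and Shi (2018) recommend the adaptive LASSO for sorting them out. They show that with unit root regressors it selects the true model with probability approaching one. In the published version of that paper, Lee, Shi and Gao (2022) find that members of an inactive cointegrated group can survive, and they restore consistency with a second round, the twin adaptive LASSO.

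These theorems do not say how quickly the error probability vanishes. The rate determines whether mistakes ever stop when the regression is re-estimated on an expanding sample. It also distinguishes procedures that share the oracle property. This paper computes the rate in Gaussian models with a fixed number of exogenous regressors. These models are special cases of those in the two papers, so our lower bounds limit any improvement of their theorems.

We find two obstacles. The first is spurious near-cointegration. Two irrelevant random walks occasionally travel far while staying close to each other. Their OLS coefficients are then large, so they are lightly penalized, and their inner products with the residual are large as well. We find the exact exponent of the resulting error. We also show that no choice of the tuning parameter, even one that uses the true coefficients, gives signed support recovery the exponent of thresholded OLS.

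The second obstacle comes from true cointegration. The twin adaptive LASSO relies on its first round to break up every inactive cointegrated group. In our example, with $\gamma=1$, both members of a pair survive with probability at least of order $n^{-1/2}$, and the second round does not repair the mistake. The error probability therefore decays only polynomially, even though every shock is Gaussian.

**Literature Review** The adaptive LASSO is due to Zou (2006). Mendes (2011) and Kock (2016) prove its consistency in other nonstationary models, and Kock and Callot (2015) bound its probability of sign recovery in stationary autoregressions. The closest work is Reichold and Schneider (2025). Extending Pötscher and Schneider (2009), they derive the limits of selection probabilities under moving parameters with local-to-unity regressors that are not cointegrated. We study the speed of convergence when the limiting error is zero. The survey of Gao, Mei, Shi and Zhou (2026) recommends the twin adaptive LASSO for selection in low dimensions, and Chen, Liao, Mei and Shi (2026) prove oracle properties for folded concave penalties under cointegration. We know of no earlier exact error rate for either adaptive procedure with integrated regressors.

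Several of our tools are borrowed. The Karush–Kuhn–Tucker (KKT) description of sign recovery follows Zhao and Yu (2006), and the question whether a solution path contains the true model follows Yuan and Lin (2007). The Laplace transform behind Lemma A.1 goes back to Cameron and Martin (1944). The $\log\log n$ fluctuations of the sum of squares of a random walk are classical (Donsker and Varadhan, 1977; Lai and Wei, 1982). Mei and Shi (2024) use the spectral representation of random walks to bound restricted eigenvalues. What we add is the joint cost of large and small eigenvalues as they enter the KKT conditions, and the analysis of ties within a cointegrated pair.

Section 2 treats unit roots, and Section 3 treats mixed roots and cointegration. All proofs are in the Appendix.

**Notation** $\|\cdot\|$ is the Euclidean, spectral or $L^2[0,1]$ norm. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. The positive constants $c$ and $C$ may change from line to line. Limits are taken as $n\to\infty$.

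## 2 Selection Error with Unit Roots

Consider the regression
$$y_i=x_i'\beta_n^*+u_i,\qquad x_i=\sum_{k=1}^i e_k\in\mathbb R^p,\qquad i=1,\dots,n,$$
with $p$ fixed. The active set $S=\{j:\beta^*_{jn}\ne0\}$ does not depend on $n$, and $N$ is its complement. Put $\theta^*=n\beta_n^*$ and $T_n=\min_{j\in S}|\theta^*_j|$.

**Assumption 2.1** *(a) The $e_i$ are iid $N(0,\Sigma)$ with $\Sigma$ positive definite. The $u_i$ are iid $N(0,1)$ and independent of $(e_i)$. (b) $|S|\ge1$, $|N|\ge2$, $T_n\to\infty$ and $T_n=O(n)$.*

The unit error variance is a normalization. The coefficients $\beta^*_{0j}/n^{\delta_j}$ of Lee and Shi (2018), with $\delta_j\in[0,1)$, give $T_n\asymp n^{1-\bar\delta}$, where $\bar\delta=\max_{j\in S}\delta_j$.

For a fixed $\gamma\ge1$, the adaptive LASSO is
$$\hat\beta(\lambda)=\arg\min_\beta\ \|y-X\beta\|^2+\lambda\sum_{j=1}^p|\hat\beta_j^{ols}|^{-\gamma}|\beta_j|. \tag{1}$$
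For a deterministic sequence $\lambda_n$, let $A_n$ be the support of $\hat\beta(\lambda_n)$.

### 2.1 Exact Exponent of the Adaptive LASSO

Define
$$\mu_n=\tfrac12\lambda_nn^{\gamma-1},\quad w^*=\big(\operatorname{sgn}(\theta_j^*)|\theta_j^*|^{-\gamma}\big)_{j\in S},\quad \eta_n=\|\Sigma_{SS}^{-1/2}w^*\|,\quad\kappa_n=\mu_n\eta_n .$$
Here $\mu_n$ measures the penalty on an inactive regressor, and $\kappa_n\asymp\mu_n/T_n^\gamma$ measures the shrinkage bias of the active ones. We consider tuning sequences with
$$\mu_n\to\infty,\qquad\kappa_n=O(1). \tag{2}$$
The conditions of Lee and Shi (2018, Theorem 2.1) imply (2) with $\kappa_n\to0$.

Let $\Gamma=\Sigma_{NN}-\Sigma_{NS}\Sigma_{SS}^{-1}\Sigma_{SN}$ and
$$K=\max_{j\in N}\ \max_{\|a\|=\|b\|=1,\ a'b=0}|(\Gamma^{1/2}a)_j|\,|(\Gamma^{-1/2}b)_j|^\gamma .$$
Finally, set
$$h(\kappa)=\begin{cases}1,&\kappa\le\frac12,\\ \kappa+\frac1{4\kappa},&\kappa>\frac12,\end{cases}\qquad L(\mu,\kappa)=\frac{1+\gamma}2\left(\frac{\pi\mu}{\gamma^\gamma Kh(\kappa)}\right)^{1/(1+\gamma)},$$
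and $L_n=L(\mu_n,\kappa_n)$.

**Theorem 2.1** *Under Assumption 2.1 and (2),*
$$\log P(A_n\ne S)\sim\log P\big(\operatorname{sgn}\hat\beta(\lambda_n)\ne\operatorname{sgn}\beta_n^*\big)\sim-L_n .$$
*If also $\gamma=1$, $\Sigma=I_p$ and $\kappa_n\le1/2$, then $K=1/2$ and $L_n=\sqrt{\pi\lambda_n}$.*

**Remark 2.2** For $\gamma=1$, an inactive regressor enters when its OLS coefficient times its inner product with the residual exceeds $\lambda_n/2$ in absolute value. In a well-conditioned fixed design both factors have Gaussian tails, which gives an exponent of order $\lambda_n$. With random walks both have exponential tails, one because the Gram matrix can have a small eigenvalue and the other because it can have a large one. Two inactive regressors allow both events at once, and this produces the square root.

### 2.2 Adaptive LASSO with Arbitrary Tuning

The ratio $\mu_n/h(\mu_n\eta_n)$ increases with $\mu_n$, but only up to $1/\eta_n$. This suggests the ceiling
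$$L_n^*=\frac{1+\gamma}2\left(\frac{\pi}{\gamma^\gamma K\eta_n}\right)^{1/(1+\gamma)}\asymp T_n^{\gamma/(1+\gamma)} .$$
The next theorem shows that the ceiling applies to the whole solution path, and hence to cross-validation and every other data-driven rule.

**Theorem 2.3** *Under Assumption 2.1,*
$$\log P\big(\operatorname{sgn}\hat\beta(\lambda)\ne\operatorname{sgn}\beta_n^*\ \text{ for every }\lambda>0\big)\sim-L_n^* .$$

The data themselves allow a larger exponent. Let $\omega=\min_j[(\Sigma^{-1})_{jj}]^{-1/2}$.

**Proposition 2.4** *Suppose Assumption 2.1(a) holds, $T_n\to\infty$ and $T_n=o(n)$. Let $\mathcal B_n$ be the set of $\beta$ whose nonzero entries are at least $T_n/n$ in absolute value. With the infimum taken over all selection rules,*
$$\log\inf_{\hat A}\sup_{\beta\in\mathcal B_n}P_\beta\big(\hat A\ne\operatorname{supp}\beta\big)\sim-\omega T_n/4 .$$
*OLS thresholded at $T_n/(2n)$ attains this exponent, for the signs as well as the support.*

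**Remark 2.5** DGP 1 of Lee and Shi (2018), without its intercept and burn-in, has eight independent standard random walks and four coefficients equal to $n^{-1/2}$. For $\gamma=1$, the best exponent for sign recovery by the adaptive LASSO is $\sqrt\pi\,n^{1/4}$, against $\sqrt n/4$ for thresholded OLS. A larger fixed $\gamma$ narrows the gap in order but does not close it. The comparison is asymptotic: for $\gamma=1$ the two leading terms cross near $n=2500$.

### 2.3 Almost Sure Selection

Suppose the samples of all sizes are built from one sequence $(e_i,u_i)_{i\ge1}$.

**Theorem 2.6** *Suppose Assumption 2.1 and (2) hold.*

*(a) If $\liminf L_n/\log\log n>1$, then almost surely $A_n=S$ for all large $n$.*

*(b) If $\limsup L_n/\log\log n<1$, then almost surely $A_n\ne S$ infinitely often.*

For $\gamma=1$, $\Sigma=I_p$ and $\kappa_n\to0$, the threshold is $\lambda_n=(\log\log n)^2/\pi$. In this case a penalty $C\log\log n$, of the order proposed by Hannan and Quinn (1979), makes infinitely many mistakes for every $C$.

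In summary, spurious near-cointegration sets the error exponent, caps what tuning can achieve, and raises the penalty needed for strong consistency. True cointegration can cost much more.

## 3 Selection Error with Mixed Roots and Cointegration

Our example has an inactive cointegrated pair and an inactive unit root regressor. Both ingredients also appear in DGP 2 of Lee and Shi (2018).

**Assumption 3.1** *In $y=X\beta_n^*+u$, the inactive regressors are*
$$x_{i1}=\tau_i+v_i,\qquad x_{i2}=\tau_i,\qquad x_{i3}.$$
*The active set $S$ consists of $p_z\ge0$ stationary regressors with fixed nonzero coefficients and $p_x\ge0$ unit root regressors with coefficients $\beta^*_{0j}/\sqrt n\neq0$. The series $\tau$, $x_3$ and the active unit root regressors are random walks started at zero with iid $N(0,1)$ increments. The series $v$ and the active stationary regressors are stationary, centered and Gaussian, with positive variances and bounded spectral densities. The $u_i$ are iid $N(0,1)$. The series $\tau$, $v$, $x_3$, $u$ and the active regressors are mutually independent.*

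### 3.1 Twin Adaptive LASSO with mixed roots

The twin adaptive LASSO solves (1), discards the unselected regressors, recomputes OLS, and solves (1) again with the new weights and the same $\lambda_n$. Let $A_n^{twin}$ be the final support. We take $\gamma=1$, for which the oracle theorem of Lee, Shi and Gao (2022) requires
$$\lambda_n\to\infty,\qquad\lambda_n/\sqrt n\to0. \tag{3}$$

Take $p_x+2$ independent standard Brownian motions. Let $\tilde B_1,\tilde B_2$ be the residuals of the first two after projection in $L^2[0,1]$ on the others. Define
$$\rho=\frac{\int_0^1\tilde B_1\tilde B_2}{\|\tilde B_1\|\|\tilde B_2\|},\qquad C_*=\frac{\sigma_v}{3\pi}\,E\left[\frac{1-\sqrt{1-\rho^2}}{\|\tilde B_1\|}\right],$$
where $\sigma_v^2=\operatorname{var}(v_i)$.

**Theorem 3.1** *Suppose Assumption 3.1 holds, $\gamma=1$, and the deterministic sequence $\lambda_n$ satisfies (3). Then $0<C_*<\infty$, and:*

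*(a) $\liminf\sqrt n\,P(A_n^{twin}\ne S)\ge C_*$.*

*(b) If also $\lambda_n/(\log n)^2\to\infty$, then $\sqrt n\,P(A_n^{twin}\ne S)\to C_*$.*

Part (b) covers the choice $\lambda_n=c_\lambda\sqrt n/\log\log n$ suggested by Lee and Shi (2018, Remark 2.2).

**Remark 3.2** After adaptive weighting, $x_1$ and $x_2$ are almost the same regressor. The first round normally gives the spurious coefficient on their common trend, which is of order $1/n$, to only one of them. It splits this coefficient when $\hat\beta_1^{ols}$ falls in one of two windows of width of order $1/n$. The standard deviation of $\hat\beta_1^{ols}$ is of order $n^{-1/2}$, which explains the rate. Changing $\lambda_n$ moves the windows but does not change their width to first order. In the limit, the windows exist when deleting $x_3$ reverses the sign of the OLS coefficient on the trend. This is why the spurious correlation $\rho$ enters $C_*$.

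### 3.2 Best subset selection with mixed roots

The polynomial rate can be avoided without knowing the persistence of the regressors.

**Proposition 3.3** *Under Assumption 3.1, let $\hat A$ minimize $\mathrm{RSS}(A)+\sqrt n\,|A|$ over all subsets $A$ of the regressors, where $\mathrm{RSS}(A)$ is the OLS residual sum of squares. Then $P(\hat A\ne S)\le e^{-c\sqrt n}$ for some $c>0$ and all large $n$.*

Thus in this model the expected number of wrong selections over sample sizes up to $n$ stays bounded for best subset selection. For the twin adaptive LASSO with $\gamma=1$ and (3), it is at least $(2C_*+o(1))\sqrt n$. The constants in both sections rely on normality and exogeneity, and we make no claim about their values under endogeneity.

## References

[1] Cameron, R. H. and Martin, W. T. (1944). The Wiener measure of Hilbert neighborhoods in the space of real continuous functions. *Journal of Mathematics and Physics*, 23, 195–209.

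[2] Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026). Cointegrated regressors: Where folded concave penalties go beyond LASSO. arXiv:2610.14617.

[3] Donsker, M. D. and Varadhan, S. R. S. (1977). On laws of the iterated logarithm for local times. *Communications on Pure and Applied Mathematics*, 30, 707–753.

[4] Gao, Z., Mei, Z., Shi, Z. and Zhou, W. (2026). LASSO for predictive regression: Evidence from the Chinese stock market. arXiv:2612.42648.

[5] Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. *Journal of the Royal Statistical Society B*, 41, 190–195.

[6] Kock, A. B. (2016). Consistent and conservative model selection with the adaptive lasso in stationary and nonstationary autoregressions. *Econometric Theory*, 32, 243–259.

[7] Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. *Journal of Econometrics*, 186, 325–344.

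[8] Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 154–166.

[9] Lee, J. H. and Shi, Z. (2018). On LASSO for predictive regression. Working paper, March 2018.

[10] Lee, J. H., Shi, Z. and Gao, Z. (2022). On LASSO for predictive regression. *Journal of Econometrics*, 229, 322–349.

[11] Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. *Journal of Econometrics*, 242, 105809.

[12] Mendes, E. F. (2011). Model selection consistency for cointegrating regressions. arXiv:1104.5667.

[13] Pötscher, B. M. and Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. *Journal of Statistical Planning and Inference*, 139, 2775–2790.

[14] Reichold, K. and Schneider, U. (2025). Beyond the oracle property: Adaptive LASSO in cointegrating regressions with local-to-unity regressors. arXiv:2510.07204.

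[15] Yuan, M. and Lin, Y. (2007). On the non-negative garrotte estimator. *Journal of the Royal Statistical Society B*, 69, 143–161.

[16] Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7, 2541–2563.

[17] Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 1418–1429.

## A Technical Appendix

### A.1 Proofs in Section 2

With $\Pi=\Sigma_{SS}^{-1}\Sigma_{SN}$, write
$$X_S/n=\Xi_S\Sigma_{SS}^{1/2},\qquad X_N/n=(X_S/n)\Pi+\Xi_N\Gamma^{1/2}.$$
The columns of $n\Xi$ are independent standard Gaussian random walks, and $X/n=\Xi R$ with $R'R=\Sigma$. Put
$$V=\Xi'\Xi,\qquad M=\Xi'u,\qquad\Delta=V^{-1}M,\qquad Z=V^{-1/2}M.$$
The vector $Z$ is $N(0,I_p)$ and independent of $\Xi$. For $\hat\theta=n\hat\beta^{ols}$ we have $\hat\theta-\theta^*=R^{-1}\Delta$ and $\hat\theta_N=\Gamma^{-1/2}\Delta_N$. We measure how unusual a sample is by
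$$J=\frac{\pi^2}8\|V\|+\frac18\operatorname{tr}V^{-1}+\frac12\|Z\|^2 .$$

Let $B=V_{SS}^{-1}V_{SN}$, $\Psi=V_{NN}-B'V_{SS}B$ and $m=M_N-B'M_S$. Block inversion gives
$$\Delta_N=\Psi^{-1}m,\quad m'\Psi^{-1}m\le\|Z\|^2,\quad(V^{-1})_{NN}=\Psi^{-1},\quad(V^{-1})_{SS}=V_{SS}^{-1}+B\Psi^{-1}B'.$$
Each of $\|M\|$, $\|\Delta\|$, $\|m\|$, $\|B\|$ and $\|V_{SS}^{-1}M_S\|$ is at most a product of two of $\|V\|^{1/2}$, $\|V^{-1}\|^{1/2}$ and $\|Z\|$. Each is therefore at most $CJ$, a fact we use repeatedly.

The covariance matrix $n^{-2}(\min(i,j))_{i,j\le n}$ of a column of $\Xi$ has eigenvalues
$$\nu_i=\Big(4n^2\sin^2\frac{(2i-1)\pi}{4n+2}\Big)^{-1},\qquad i=1,\dots,n.$$
They satisfy $\nu_1\to4/\pi^2$, $\nu_i\le C/i^2$ and $\sum_i\nu_i\le1$. The squared norm of a column has the law of $\zeta=\sum_{i\geq1}\nu_ig_i^2$, where $g_0,g_1,\dots$ are iid $N(0,1)$.

**Lemma A.1** *Let $t=t_n\to\infty$ with $t=o(n)$. Then:*

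*(a) $\log Ee^{-t^2\zeta/2}\sim-t/2$;*

*(b) $\log P(1/(8\zeta)\ge t)\sim-t$;*

*(c) $\log P(|g_0|/\sqrt\zeta\ge t)\sim-t/2$;*

*(d) $P(\pi^2\zeta/8\ge t)\le e^{-(1-o(1))t}$.*

**Proof.** For each $x>0$, $t^2\nu_{\lceil tx\rceil}\to(\pi x)^{-2}$. Dominated convergence gives
$$\frac1t\sum_i\log(1+t^2\nu_i)\to\int_0^\infty\log\big(1+(\pi x)^{-2}\big)dx=1,$$
which is (a).

Markov's inequality and (a) at $4t$ give the upper bound in (b). For the lower bound, let $a=4(1+\varepsilon)t$ and tilt the law by $e^{-a^2\zeta/2}$. By (a), the tilted expectation satisfies
$$a^{-1}\log\tilde Ee^{-ra^2\zeta/2}\to(1-\sqrt{1+r})/2\qquad\text{for }r>-1.$$
Chernoff's bound for $r$ near zero shows that $a\zeta\to1/2$ in tilted probability. Hence
$$P\big(\zeta\le1/(8t)\big)=Ee^{-a^2\zeta/2}\;\tilde E\big[e^{a^2\zeta/2};\zeta\le1/(8t)\big]\ge e^{-a/4-o(a)}.$$
Letting $\varepsilon\downarrow0$ proves (b).

Part (c) follows from (a) and the bounds $c_\varepsilon e^{-(1+\varepsilon)x^2/2}\le P(|g_0|\ge x)\le e^{-x^2/2}$. Part (d) follows from $Ee^{(1-\varepsilon)\zeta/(2\nu_1)}\le\exp(C_\varepsilon\sum_i\nu_i)$. ■

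**Lemma A.2** *If $t\to\infty$ and $t=o(n)$, then $P(J\ge t)\le e^{-(1-o(1))t}$. Consequently there is a $t_0$ such that $P(J\ge t)\le e^{-t/2}$ whenever $t_0\le t\le\sqrt n$.*

**Proof.** By Lemma A.1(d), the event $\operatorname{tr}V>pt$ has probability at most $e^{-t}$ for large $n$. We work on its complement.

Take a $t^{-3}$-net of the orthogonal group with $t^{O(1)}$ elements. Some frame $(o_1,\dots,o_p)$ in the net has each $\zeta_j=o_j'Vo_j$ within $2pt^{-2}$ of the $j$th largest eigenvalue of $V$. A perturbation of this size changes $\min\{1/(8x),t\}$ by a factor $1+O(1/t)$. So $J\ge t$ implies
$$\Big(\frac{\pi^2\zeta_1}8+\frac1{8\zeta_1}\Big)+\sum_{j=2}^p\frac1{8\zeta_j}+\frac{\|Z\|^2}2\ge(1-o(1))t.$$

For a fixed frame, the $\zeta_j$ are iid copies of $\zeta$, and the $p+1$ summands are independent. By Lemma A.1, each summand exceeds $xt$ with probability at most $e^{-(x-o(1))t}$ for every fixed $x>0$. For the first summand, this uses that one of its two terms is at most $\pi/8$.

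Truncate the summands at $t$ and round them down to multiples of $\varepsilon t$. A union bound over the finitely many rounded values and over the net gives $t^{O(1)}e^{-(1-(p+1)\varepsilon-o(1))t}$. Let $\varepsilon\downarrow0$. The second statement follows because the sequence $t_n$ was arbitrary. ■

For $k\in\mathbb R^S$, define
$$r(k)=u-\Xi_SV_{SS}^{-1}(M_S-k),\qquad G(k)=\Xi_N'r(k)=m+B'k,$$
$$Q(k)=\max_{j\in N}|(\Gamma^{1/2}G(k))_j|\,|(\Gamma^{-1/2}\Delta_N)_j|^\gamma .$$
In the next two lemmas, $k\ne0$ and $\mu$ are deterministic sequences. We assume that $\kappa=\|k\|$ is bounded and that $L=L(\mu,\kappa)$ satisfies $L\to\infty$ and $L=o(n)$. Then $\mu\asymp L^{1+\gamma}$. We write $h$, $G$, $Q$ for $h(\kappa)$, $G(k)$, $Q(k)$. Elementary maximization gives
$$h^2=\max_{0\le\varrho\le1}(1-\varrho)(1+4\kappa^2\varrho),\qquad\max_{g,d\ge0:\ \pi g/2+d/2=x}Khgd^\gamma=\mu(x/L)^{1+\gamma}. \tag{4}$$

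**Lemma A.3** *For each fixed $c_0$, uniformly on $\{J\le c_0L\}$,*
$$G'\Delta_N=O(L),\qquad Q\le\mu\{(J/L)^{1+\gamma}+o(1)\}.$$

**Proof.** The first claim follows from the identity $G'\Delta_N=m'\Psi^{-1}m+k'(V_{SS}^{-1}M_S-\Delta_S)$.

For the second, we may assume that $G$ and $\Delta_N$ are nonzero. Let $a=G/\|G\|$ and $b=\Delta_N/\|\Delta_N\|$. Let $z_1$ and $z_2$ be the components of $\Psi^{-1/2}m$ in the directions of $\Psi^{1/2}a$ and $\Psi^{-1/2}b$. Then $\|\Delta_N\|=z_2(b'\Psi^{-1}b)^{1/2}$, so
$$\tfrac12\|\Delta_N\|\le\tfrac18\operatorname{tr}\Psi^{-1}+\tfrac12z_2^2. \tag{5}$$

Next put $f=Ba$, $q_1=a'\Psi a$, $q_2=f'V_{SS}f$, $\varrho=q_2/(q_1+q_2)$ and $\tau=\operatorname{tr}(V^{-1})_{SS}$. Since $q_1+q_2=a'V_{NN}a$, we have $q_1\le(1-\varrho)\|V\|$. If $f\ne0$, Cauchy–Schwarz gives
$$\tau\|f\|^2\ge f'V_{SS}^{-1}f+f'B\Psi^{-1}B'f\ge\|f\|^4(1/q_2+1/q_1).$$
Thus $\|f\|^2\le\tau q_1\varrho$, which also holds if $f=0$. By Cauchy–Schwarz and (4),
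$$\|G\|=a'm+k'f\le\sqrt{q_1}\,(|z_1|+\kappa\sqrt{\tau\varrho})\le h\|V\|^{1/2}(z_1^2+\tau/4)^{1/2}.$$
Therefore
$$\frac\pi{2h}\|G\|\le\frac{\pi^2}8\|V\|+\frac\tau8+\frac12z_1^2. \tag{6}$$

If $\min(\|G\|,\|\Delta_N\|)\le L^{3/4}$, then $Q=o(\mu)$ and we are done. Otherwise $a'b=O(L^{-1/2})$, while $a'\Psi a\ge c/L$ and $b'\Psi^{-1}b\ge\|\Delta_N\|^2/\|Z\|^2\ge cL^{1/2}$. The cosine between $\Psi^{1/2}a$ and $\Psi^{-1/2}b$ is then $O(L^{-1/4})$, so $z_1^2+z_2^2\le(1+o(1))\|Z\|^2$. Adding (5) and (6) yields
$$\frac\pi{2h}\|G\|+\frac12\|\Delta_N\|\le J+o(L).$$
Since $a'b\to0$, we also have $Q\le(K+o(1))\|G\|\|\Delta_N\|^\gamma$. Now apply (4). ■

**Lemma A.4** *For each $\varepsilon\in(0,1)$,*
$$P\big(J\le2L,\ Q\ge(1+\varepsilon)\mu\big)\ge e^{-(1+\varepsilon+o(1))L}.$$

**Proof.** Rotate $\mathbb R^n$ so that $\Xi$ has independent entries with variance $\nu_i$ in row $i$. This leaves $V$, $M$ and the law of $u$ unchanged.

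*Step 1: the residual.* We claim that if $y\to\infty$ and $y^2=o(n)$, the first entry $r_1$ of $r(k)$ satisfies
$$P(r_1\ge hy)\ge e^{-(1+o(1))y^2/2}. \tag{7}$$
Let $s=|S|$, let $x'$ be the first row of $\Xi_S$, and put $U=V_{SS}-xx'$ and $\xi=U^{-1/2}x$. Then $U$ and $x$ are independent. By the Sherman–Morrison formula,
$$r_1=\frac{g_0}{(1+\|\xi\|^2)^{1/2}}+\frac{\xi'U^{-1/2}k}{1+\|\xi\|^2},$$
where $g_0$ is standard normal and independent of $\Xi_S$.

Let $\varrho<1/2$ be the maximizer in (4), set $(y_1,y_2)=y(1,2\kappa\sqrt\varrho)/(1+4\kappa^2\varrho)^{1/2}$, and fix a small $\delta>0$. In an orthonormal basis starting with $k/\kappa$, the diagonal entries of $U$ are independent and stochastically smaller than $\zeta$. By Lemma A.1(b) and Markov's inequality, the event
$$U_{11}\le\frac1{4(y_2+\delta y)^2},\qquad U_{jj}\le2\quad(j\ge2)$$
has probability at least $\exp\{-(y_2+\delta y)^2/2-o(y^2)\}$. We may also require $\lambda_{\min}(U)\ge1/(32y^2)$ without changing this bound. Indeed,
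$$P\Big(\lambda_{\min}(U)<\frac1{32y^2}\Big)P\Big(\|x\|^2<\frac1{32y^2}\Big)\le P(J\ge2y^2)\le e^{-(2-o(1))y^2},$$
and the second factor on the left is at least $cy^{-s}$.

For such $U$ we have $2\kappa y_2\le\|U^{-1/2}k\|\le Cy$, and the conditional density of $\xi$ is at least $cy^{-s}$ on $\{\|\xi\|\le2\}$. So with conditional probability at least $c_\delta y^{-s}$, $\xi$ lies within $\delta$ of the vector of length $\sqrt{\varrho/(1-\varrho)}$ in the direction of $U^{-1/2}k$. If in addition $g_0\ge y_1$, then
$$r_1\ge\sqrt{1-\varrho}\,(y_1+2\kappa\sqrt\varrho\,y_2)-C\delta y=(h-C\delta)y.$$
The probability of all these events together is at least $e^{-(1+C\delta)y^2/2}$ for large $n$. Rescaling $y$ and letting $\delta\downarrow0$ proves (7).

*Step 2: the score and the OLS coefficient.* Fix distinct $j_1,j_2\in N$, and let $g,d\asymp L$. Given $r(k)$, $G_{j_1}$ is centered normal with variance at least $\nu_1r_1^2$. Applying (7) with $y^2=g/\sqrt{\nu_1}$ gives
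$$P(|G_{j_1}|\ge hg)\ge P(r_1\ge hy)P(|g_0|\ge y)\ge e^{-(1+o(1))\pi g/2}.$$

The variable $G_{j_1}$ depends only on the columns other than $j_2$ and on the projection of $u$ on their span. Given $\Xi$, $\Delta_{j_2}$ is independent of that projection, and it is centered normal with variance at least $\|\Xi_{j_2}\|^{-2}$. Since $\Xi_{j_2}$ is independent of the other columns, Lemma A.1(c) gives
$$P(\|G\|\ge hg,\ \|\Delta_N\|\ge d)\ge e^{-(1+o(1))(\pi g/2+d/2)}.$$

*Step 3: the directions.* Choose $(g,d)$ as the maximizer in (4) for $x=(1+\varepsilon)L$. By Step 2 and Lemma A.2, the event
$$E=\{\|G\|\ge hg,\ \|\Delta_N\|\ge d,\ J\le2L\}$$
has probability at least $e^{-(1+\varepsilon+o(1))L}$.

Replace $\Xi_N$ by $\Xi_NO$, where $O$ is an independent Haar orthogonal matrix. This preserves the law of $(\Xi,u)$ and the event $E$, and it sends $(G,\Delta_N)$ to $(O'G,O'\Delta_N)$. On $E$, the cosine between $G$ and $\Delta_N$ is $O(1/L)$ by Lemma A.3. The orthogonal group acts transitively on orthonormal pairs. Hence, given $E$, the two rotated directions fall in any fixed neighborhood of a pair attaining $K$ with probability bounded away from zero. Since $Khgd^\gamma=(1+\varepsilon)^{1+\gamma}\mu$, a small enough neighborhood gives $Q\ge(1+\varepsilon)\mu$. ■

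**Proof.** [Proof of Theorem 2.1] For $\sigma\in\{\pm1\}^S$ and $\mu=\lambda n^{\gamma-1}/2$, put $\hat w=(\sigma_j|\hat\theta_j|^{-\gamma})_{j\in S}$ and $\hat k=\mu\Sigma_{SS}^{-1/2}\hat w$. By the KKT conditions, $\hat\beta(\lambda)$ has support $S$ and signs $\sigma$ if and only if
$$\operatorname{sgn}\big(\theta_S^*+\Sigma_{SS}^{-1/2}V_{SS}^{-1}(M_S-\hat k)\big)=\sigma \tag{8}$$
and
$$|\hat\theta_j|^\gamma\,\big|(\Gamma^{1/2}G(\hat k)+\mu\Pi'\hat w)_j\big|\le\mu\qquad\text{for all }j\in N. \tag{9}$$

Take $\mu=\mu_n$ and $k=\mu_n\Sigma_{SS}^{-1/2}w^*$, so that $\|k\|=\kappa_n$. Note that $L_n\le L_n^*=o(T_n)$, and hence $L_n=o(n)$.

On $\{J\le3L_n\}$ we have $\hat\theta_j/\theta_j^*\to1$ uniformly for $j\in S$. Thus $\hat k=O(1)$, and the vector in (8) equals $\theta_S^*+O(L_n)$. For large $n$, (8) therefore holds exactly when $\sigma$ is the true sign vector. In that case $\hat k-k=o(1)$ and $\mu_n\Pi'\hat w=O(1)$. The maximum over $j$ of the left side of (9) is then $Q(k)+o(L_n^{1+\gamma})=Q(k)+o(\mu_n)$.

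With Lemma A.3, this gives two implications for every fixed $\varepsilon>0$ and all $n$ beyond a nonrandom index:
$$J\le(1-\varepsilon)L_n\ \Longrightarrow\ \operatorname{sgn}\hat\beta(\lambda_n)=\operatorname{sgn}\beta^*_n, \tag{10}$$
$$J\le3L_n\ \text{ and }\ Q(k)\ge(1+\varepsilon)\mu_n\ \Longrightarrow\ A_n\ne S. \tag{11}$$
Lemma A.2 and (10) give the upper bound on both probabilities. Lemma A.4 and (11) give the lower bound. ■

**Proof.** [Proof of Theorem 2.3] For the upper bound on the probability, apply Theorem 2.1 with $\mu_n=\kappa/\eta_n$ for a fixed $\kappa$. Then $L_n=(\kappa/h(\kappa))^{1/(1+\gamma)}L_n^*$, and we let $\kappa\to\infty$.

For the lower bound, let $\sigma$ be the true sign vector. Define
$$b^*=\Gamma^{1/2}B'\Sigma_{SS}^{-1/2}w^*,\qquad\hat b=(\Gamma^{1/2}B'\Sigma_{SS}^{-1/2}+\Pi')\hat w,$$
$$E_j=\{J\le2L_n^*,\ |\hat\theta_j|^\gamma|b_j^*|\ge1+\varepsilon/2\},\qquad j\in N.$$
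None of these depends on $\lambda$. On $\{J\le2L_n^*\}$,
$$|\hat\theta_j|^\gamma|(\Gamma^{1/2}m)_j|\le C_1/\eta_n,\qquad|\hat\theta_j|^\gamma|\hat b_j-b_j^*|=o(1).$$

Apply Lemma A.4 with $\mu=\kappa/\eta_n$ and $k=\mu\Sigma_{SS}^{-1/2}w^*$, for a fixed $\kappa>2C_1/\varepsilon$. Since $\Gamma^{1/2}G(k)=\Gamma^{1/2}m+\mu b^*$ and $L\le L_n^*$, the event in that lemma is contained in $\bigcup_jE_j$. So some $E_j$ has probability at least $e^{-(1+\varepsilon+o(1))L_n^*}$.

The map $u\mapsto-u$ preserves $E_j$ and reverses $m$. Hence $(\Gamma^{1/2}m)_jb_j^*\ge0$ on a part of $E_j$ carrying at least half its probability. On that part, for large $n$,
$$|\hat\theta_j|^\gamma\,|(\Gamma^{1/2}m)_j+\mu\hat b_j|>\mu\qquad\text{for every }\mu>0.$$
Thus (9) fails for every $\lambda>0$. Let $\varepsilon\downarrow0$. ■

**Proof.** [Proof of Proposition 2.4] We have $\|\Delta\|\le(\operatorname{tr}V^{-1})^{1/2}\|Z\|\le2J$, so $n|\hat\beta^{ols}_j-\beta_j|\le2J/\omega$ for all $j$. Thresholded OLS can therefore make a sign or support error only if $J\ge\omega T_n/4$. Lemma A.2 gives the upper bound.

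For the lower bound, let $j$ attain $\omega$. Let $d$ be the $j$th column of $\Sigma^{-1}$, scaled so that $d_j=T_n/n$. Choose $\beta$ with $\beta_j=0$ and all other entries so large that $\beta$ and $\beta+d$ both lie in $\mathcal B_n$. Their supports differ. Given $X$, the two error probabilities of any test between them sum to at least $P(|g_0|\ge\|Xd\|/2\mid X)$. Since $\|Xd\|^2$ has the law of $\omega^2T_n^2\zeta$, Lemma A.1(c) completes the proof. ■

**Proof.** [Proof of Theorem 2.6] We index $V$, $M$ and $J$ by the sample size, and let $x_i$ denote the standardized walk. By the law of the iterated logarithm, $\|x_i\|^2$ and $(u_1+\dots+u_i)^2$ are almost surely $O(i\log\log i)$.

(a) By (10), it suffices to show that $\limsup J_n/\log\log n\le1$ almost surely. Use the grid $n_{l+1}=\lceil n_l(1+t_l^{-10})\rceil$, where $t_l=\log\log n_l$. It has $O((\log j)^{10})$ points in $[e^j,e^{j+1}]$. Lemma A.2 and the Borel–Cantelli lemma give $\limsup J_{n_l}/t_l\le1$.

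For $n_l\le n\le n_{l+1}$ we have $\|V_n-V_{n_l}\|=O(t_l^{-9})$. Given the regressors, the sums $\sum_{n_l<i\le n}x_iu_i$ have independent Gaussian increments with total variance $O(n_l^2t_l^{-9})$. By Lévy's maximal inequality, their largest norm exceeds $n_lt_l^{-3}$ with conditional probability $O(e^{-ct_l^3})$, which is summable in $l$. So $\|M_n-M_{n_l}\|=O(t_l^{-3})$ almost surely. Since $\|V_{n_l}^{-1}\|$ and $\|M_{n_l}\|$ are $O(t_l)$, it follows that $J_n-J_{n_l}\to0$.

(b) Now take $n_l=l^l$ and $t_l=\log\log n_l=\log(l\log l)$. Form $\tilde V,\tilde M,\tilde J,\tilde Q$ from the sample $(x_i-x_{n_{l-1}},u_i)$, $n_{l-1}<i\le n_l$, using the vector $k$ that belongs to sample size $n_l$. The events
$$\{\tilde J\le2L_{n_l},\ \tilde Q\ge(1+\varepsilon)\mu_{n_l}\}$$
are independent. For small $\varepsilon$ and large $l$, Lemma A.4 bounds their probabilities below by $e^{-t_l}=1/(l\log l)$. So almost surely infinitely many of them occur.

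We have $n_{l-1}/n_l\le1/l$, and the proof of (a) shows that $\|M_n\|=O(\log\log n)$. Together with the law of the iterated logarithm, these give
$$\|V_{n_l}-\tilde V\|+\|M_{n_l}-\tilde M\|=O(t_l/\sqrt l)\quad\text{almost surely}.$$
On the events above, such a perturbation changes $J$ and $Q$ by at most $t_l^{O(1)}/\sqrt l\to0$. Hence (11), with $\varepsilon/2$ in place of $\varepsilon$, applies infinitely often. ■

### A.2 Proofs in Section 3

The notation of this subsection is local. Put $\epsilon=n^{-1/2}$ and $\mu=\lambda_n/2$. Let $F=(f_0,f_1,f_2,F_S)$, where $f_0=\epsilon v$, $f_1=\tau/n$ and $f_2=x_3/n$. The block $F_S$ holds the active regressors, divided by $\sqrt n$ if stationary and by $n$ otherwise. Then $X\beta=F\phi$, where
$$\beta_1=\epsilon\phi_0,\qquad\beta_2=\epsilon(\epsilon\phi_1-\phi_0),\qquad\beta_3=\phi_2/n.$$
The true vector has $\phi^*_0=\phi_1^*=\phi_2^*=0$ and $|\phi_j^*|\asymp\sqrt n$ in the active coordinates. Let $H=F'F$. Let $V$ be its block for the random walks, to which Lemma A.2 applies. Let $\hat\phi$ be the OLS estimator.

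**Proof.** [Proof of Theorem 3.1] Let $\bar\phi$ be the OLS estimator with $f_2$ omitted, and let $\Omega$ be the inverse Gram matrix of that regression. Write
$$\alpha=\hat\phi_0,\qquad\xi=\hat\phi_1,\qquad\bar\xi=\bar\phi_1.$$
Let $\mathcal F$ be generated by $F$ and all coordinates of $\hat\phi$ except $\alpha$. The omitted variable formula $\bar\phi=\hat\phi_{-2}+\Omega H_{-2,2}\hat\phi_2$ shows that $\bar\phi_0-\alpha$, $\bar\xi$ and $\bar\phi_S$ are $\mathcal F$-measurable.

Given $\mathcal F$, $\alpha$ is $N(\alpha_0,1/H_{00})$, where $\alpha_0=-\sum_{j\ne0}H_{0j}(\hat\phi_j-\phi_j^*)/H_{00}$. Moreover,
$$\|F(\hat\phi-\phi^*)\|^2=H_{00}(\alpha-\alpha_0)^2+\chi,$$
where $\chi$ is $\mathcal F$-measurable and chi-squared. We will compute the length of the set of values of $\alpha$ that cause an error.

*Step 1: a regular event.* Choose $\ell=\ell_n\to\infty$ with $\ell=O(\log n)$ and $\ell^2=o(\mu)$. Let $\mathcal G\in\mathcal F$ be the event on which:

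- $\|V\|$, $\|V^{-1}\|$ and $\chi$ are at most $\ell$;
- every entry of $H$ that involves a stationary column is within $\epsilon\ell$ of its expectation;
- $|\xi|\ge\epsilon^{1.1}$.

The covariance matrix of a stationary column $f$ has norm $O(1/n)$. So given another column $g$, $f'g$ is centered normal with variance $O(\|g\|^2/n)$. Also, $\|f\|^2$ is a weighted chi-squared variable with weights $O(1/n)$. Given $F$, $\xi$ is normal with variance at least $1/H_{11}$, and $EH_{11}\le1$. These facts and Lemma A.2 give
$$P(\mathcal G^c)\le Ce^{-c\ell}+o(\epsilon).$$

On $\mathcal G$ we have $\|H\|=O(\ell)$, $\|\Omega\|\le\|H^{-1}\|\le C(1+\|V^{-1}\|)$ and $\|\hat\phi_{-0}-\phi^*_{-0}\|=O(\ell)$. The row of $H$ belonging to $f_0$ has off-diagonal entries $O(\epsilon\ell)$. It follows that
$$\alpha_0=O(\epsilon\ell^2),\quad\Omega_{00}=\sigma_v^{-2}+o(1),\quad\Omega_{0j}=O(\epsilon\ell^2)\ \ (j\ne0),\quad\bar\phi_0-\alpha=O(\epsilon\ell^4). \tag{12}$$
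In particular, $P(\mathcal G,\ |\alpha|>\sqrt\ell)\le Ce^{-c\ell}$.

Steps 2–4 take place on $\mathcal G\cap\{|\alpha|\le\sqrt\ell\}$, where the $O$ and $o$ terms are uniform. Each $o_p(1)$ term is bounded by an $\mathcal F$-measurable variable that tends to zero in probability.

*Step 2: an error requires both members of the pair to survive.* Consider either round, with a candidate set that contains $S$. In the $\phi$ coordinates, its initial OLS estimator is within $O(\ell)$ of $\phi^*$. The penalty on the active coordinates is therefore Lipschitz in $\phi$ with constant $O(\mu\epsilon)=o(1)$.

Let $\tilde\phi$ be the solution and $d=\|F(\tilde\phi-\phi^*)\|$. Comparing the criterion at $\tilde\phi$ and at $\phi^*$ gives
$$d^2\le2d\,\|F(\hat\phi-\phi^*)\|+o(1)\|\tilde\phi-\phi^*\|=O(\sqrt\ell)\,d.$$
Hence $\tilde\phi-\phi^*=O(\ell)$, and the score $G=F'(y-F\tilde\phi)$ is $O(\ell)$. In particular, all active regressors are kept with their true signs.

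Each inactive $x_j$ has $|x_j'(y-F\tilde\phi)|=O(n\ell)$. If its initial coefficient is $O(\ell/n)$, the KKT conditions remove it, because $\ell^2=o(\mu)$. This applies to $x_3$ in the first round. It also applies in the second round to a lone survivor of $\{x_1,x_2\}$, whose coefficient equals $\phi_1/n$. So an error requires both $x_1$ and $x_2$ to survive the first round.

*Step 3: the two windows.* Write $\alpha=\vartheta r$ with $\vartheta=\pm1$ and $r>0$. If both regressors survive with signs $\sigma_1,\sigma_2$, their KKT conditions are
$$G_1+\epsilon G_0=\frac{\sigma_1\mu\epsilon}r,\qquad G_1=\frac{\sigma_2\mu\epsilon}{|\alpha-\epsilon\xi|}.$$
Opposite signs would give $r|G_0|\ge\mu$, which is impossible. So $\sigma_1=\sigma_2=\sigma$. The first equation also gives
$$r\ge c_1\mu\epsilon/\ell \tag{13}$$
for a constant $c_1>0$. Under (13), $\epsilon|\xi|/r=O(\ell^2/\mu)=o(1)$. The KKT equations therefore become
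$$G_0=-\frac{\sigma\vartheta\mu\epsilon\xi}{r(r-\vartheta\epsilon\xi)},\qquad G_1=\frac{\sigma\mu\epsilon}{r-\vartheta\epsilon\xi},\qquad G_j=\frac{\mu\operatorname{sgn}\phi_j^*}{|\hat\phi_j|}\quad(j\text{ active}), \tag{14}$$
and the solution is $\bar\phi-\Omega(G_0,G_1,G_S')'$. Here $G_S=O(\mu\epsilon)$ is $\mathcal F$-measurable.

For fixed $\sigma$ and $\vartheta$, regard this vector as a function of $r$, and call its first two coordinates $a(r)$ and $t(r)$. The coefficients of $x_1$ and $x_2$ both have sign $\sigma$ exactly when
$$0<\sigma a(r)<\epsilon\sigma t(r). \tag{15}$$

Let $r_0=(\Omega_{00}\mu\epsilon|\xi|)^{1/3}$ and $\psi(r)=r+r_0^3/r^2$. Then $\psi(r)\ge r_0\ge c\epsilon^{0.7}$ and $\psi(r)\ge r_0^2/r$. By (12), under (13),
$$\bar\phi_0-\alpha-\Omega_{0S}G_S=O(\epsilon\ell^4)=o(\psi),\qquad\frac{|\Omega_{01}G_1|}\psi=O\big(\ell^2(\mu\epsilon)^{1/3}\epsilon|\xi|^{-2/3}\big)=o(1).$$
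The first of these terms does not depend on $r$. Substituting (14), and separately differentiating it, we obtain
$$\vartheta a(r)=r+\operatorname{sgn}(\sigma\xi)\frac{r_0^3}{r^2}+o(\psi),\qquad\vartheta\frac{da}{dr}=1-2\operatorname{sgn}(\sigma\xi)\frac{r_0^3}{r^3}+o(\psi/r). \tag{16}$$

If both regressors survive, Step 2 and (15) give $a(r)=O(\epsilon\ell)=o(\psi)$. By (16), this forces
$$\sigma=-\operatorname{sgn}\xi,\qquad r\in I=[(1-\delta_n)r_0,(1+\delta_n)r_0],$$
for a deterministic $\delta_n\ge1/\ell$ that tends to zero slowly enough. Fix this $\sigma$ from now on. On the part of $I$ satisfying (13), we have $\vartheta\,da/dr=3+o(1)$ and
$$\sigma t(r)=\sigma\bar\xi-\sigma\Omega_{1S}G_S-\frac{\Omega_{11}\mu\epsilon}{r-\vartheta\epsilon\xi}+o(1)\le W_n, \tag{17}$$
where $W_n=C(1+|\bar\xi|+\|H^{-1}\|)$. So the set of $\alpha$ for which both regressors survive has length at most $\epsilon W_n$.

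We now find this length to first order. The variables $\|H^{-1}\|$, $|\xi|$, $1/|\xi|$ and $1/|\bar\xi|$ are $O_p(1)$. Hence
$$r_0=o_p(1),\qquad\mu\epsilon/r_0=o_p(1).$$
With probability approaching one, all of $I$ therefore satisfies (13) and $r\le\sqrt\ell$. Then $t(r)=\bar\xi+o_p(1)$ uniformly on $I$ by (17). By (16), the range of $a$ on $I$ contains $[-\delta_nr_0,\delta_nr_0]$, and $\epsilon\ell=o(\delta_nr_0)$.

Condition (15) is also sufficient for survival on $I$. Indeed, the active coordinates of the candidate vector are $\phi_S^*+O(\ell^2)$ and have the true signs. So the candidate satisfies the KKT conditions of the first round under the constraint $\phi_2=0$. By Step 2, the unconstrained solution satisfies this constraint, and the two coincide.

Thus, for each $\vartheta$, the set of $r$ for which both regressors survive has length
$$\frac\epsilon3\Big(|\bar\xi|\,\mathbf 1\{\xi\bar\xi<0\}+o_p(1)\Big). \tag{18}$$

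*Step 4: the second round fails in the windows.* When both regressors survive, the second round uses the initial estimator $\bar\phi$. Its coefficient on $x_2$ has absolute value $\epsilon|\bar\phi_0-\epsilon\bar\xi|=\epsilon r_0(1+o(1))$. If the second round selected exactly $S$, the KKT condition for $x_2$ would require its residual $\hat u$ to satisfy
$$|f_1'\hat u|\le(1+o(1))\mu\epsilon/r_0=o_p(1).$$

On the other hand, let $M_S$ be the projection on the orthogonal complement of the columns of $F_S$. The active KKT conditions give $F_S'\hat u=O(\mu\epsilon)$, so $f_1'\hat u=f_1'M_Su+o_p(1)$. The normal equations for $\bar\phi$ give
$$f_1'M_Su=\|M_Sf_1\|^2\bar\xi+(f_1'M_Sf_0)\bar\phi_0=\|M_Sf_1\|^2\bar\xi+o_p(1).$$
The leading term is at least $|\bar\xi|/\|H^{-1}\|$ in absolute value, and this is bounded away from zero in probability. So on an event in $\mathcal F$ of probability approaching one, every $\alpha$ in the two windows yields $A_n^{twin}\ne S$.

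*Step 5: integration.* Let
$$Y_n=\sqrt n\,P(A_n^{twin}\ne S,\ |\alpha|\le\sqrt\ell\mid\mathcal F)\,\mathbf 1_{\mathcal G}.$$
On $\mathcal G$ the conditional density of $\alpha$ is bounded, and on $\pm I$ it equals $\sigma_v/\sqrt{2\pi}+o_p(1)$. By (17), (18) and Step 4,
$$Y_n\le CW_n\mathbf 1_{\mathcal G},\qquad Y_n=\frac{2\sigma_v}{3\sqrt{2\pi}}\,|\bar\xi|\,\mathbf 1\{\xi\bar\xi<0\}+o_p(1).$$
Given $F$, the pair $(\xi,\bar\xi)$ is centered normal with $\operatorname{var}\xi=(H^{-1})_{11}$ and $\operatorname{var}\bar\xi=\operatorname{cov}(\xi,\bar\xi)=\Omega_{11}$. With the second statement of Lemma A.2, this shows that $W_n\mathbf 1_{\mathcal G}$ is bounded in $L^2$. Hence $Y_n$ is uniformly integrable.

By Donsker's theorem and Step 1, $(\Omega_{11},(H^{-1})_{11})$ converges in distribution to $\|\tilde B_1\|^{-2}\big(1,(1-\rho^2)^{-1}\big)$. The limiting conditional correlation of $\xi$ and $\bar\xi$ is thus $\sqrt{1-\rho^2}$. For standard normal variables $g_1,g_2$ with correlation $\varrho$,
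$$E\big[|g_1|\mathbf 1\{g_1g_2<0\}\big]=\tfrac12\big(E|g_1|-E[g_1\operatorname{sgn}g_2]\big)=\frac{1-\varrho}{\sqrt{2\pi}}.$$
It follows that $EY_n\to C_*<\infty$. Also $C_*>0$, because $\rho\ne0$ almost surely.

Part (a) follows from $\sqrt n\,P(A_n^{twin}\ne S)\ge EY_n$. For part (b), take $\ell=C_0\log n$ with $C_0$ large. The events excluded in Step 1 then have probability $o(n^{-1/2})$. ■

**Proof.** [Proof of Proposition 3.3] Split $F$ into its stationary columns $F_z$ and its random walk columns $F_x$, and let $P_x$ be the projection on the span of $F_x$. The Gaussian and chi-squared bounds used in Step 1 above give a constant $c_1>0$ such that
$$\lambda_{\min}(F_z'F_z)\ge c_1,\qquad\|P_xF_z\|^2\le c_1/4,$$
except with probability $Ce^{-cn}$. On this event $|a'F_z'F_xb|\le\frac12\|F_za\|\|F_xb\|$ for all $a,b$. Hence $\lambda_{\min}(H)\ge\frac12\min\{c_1,\lambda_{\min}(V)\}$.

Fix a large constant $D$. By Lemma A.2 and the chi-squared tail bound, except with probability $e^{-c\sqrt n}$ we have
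$$\lambda_{\min}(H)\ge D/\sqrt n,\qquad\|F(\hat\phi-\phi^*)\|^2<\sqrt n.$$
On this event, the residual sum of squares of $S$ exceeds that of the full model by less than $\sqrt n$. So $S$ beats every strict superset. For a model that omits an active regressor $j$, the excess is at least
$$\big(|\phi_j^*|\,\lambda_{\min}(H)^{1/2}-n^{1/4}\big)^2>(p+1)\sqrt n$$
when $D$ is large, where $p$ is the total number of regressors. So $S$ beats every such model too, and $\hat A=S$. ■
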